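# Divergence and Slow Convergence of Progressive Batching L-BFGS with Sample Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of the progressive batching L-BFGS method assumes a fixed steplength and batch size tests with exact variances. The algorithm itself estimates its test and its trial steplength from the current batch. We analyze that algorithm, with independently drawn batches.

For the default tolerance $\theta=0.9$ and any initial batch size of at least 82, we construct two finite sums on which it diverges almost surely. The first has smooth convex components on $\mathbb R^5$ and a coercive average. The second has indefinite quadratic components on $\mathbb R^8$ and an average with condition number one, and the divergence is geometric.

We then consider i.i.d. sampling from a strongly convex problem on $\mathbb R^d$, with smooth components and a well-conditioned gradient covariance at the solution. If the initial batch is large enough, the algorithm converges linearly in expectation. However, once $\theta^2d$ exceeds a constant, its convergence factor on every such problem is $1-(\theta^2d)^{-d/2}e^{O(d)}$.

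## 1. Introduction

Bollapragada, Mudigere, Nocedal, Shi and Tang (2018b) proposed a progressive batching quasi-Newton method, PBQN, that makes two statistical decisions per iteration. An inner product test decides whether to enlarge the batch, and a signal-to-noise ratio gives the first trial step of a backtracking line search. For strongly convex objectives, their Theorem 3.1 establishes

$$
\mathbb E[F(x_k)-F(x^*)]\le(1-\mu\Lambda_1\alpha)^k\,(F(x_0)-F(x^*)). \tag{1}
$$

Here $\mu$ is the strong convexity constant, $\Lambda_1$ bounds the eigenvalues of the quasi-Newton matrices from below, and $\alpha$ is a sufficiently small fixed steplength. The dimension does not appear.

This theorem concerns an idealized iteration. Its test uses the true gradient and variance, an additional orthogonality test is imposed, and there is no line search. We ask how much of (1) can be extended to the algorithm as stated.

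Under the same hypotheses on $F$ and on the matrices, even convergence can fail. In our examples every batch passes the test at every point, so the batch never grows. Meanwhile the steplength formula shortens the step whenever certain rare data points are drawn, and the resulting bias carries the iterates to infinity.

For a fixed nondegenerate data distribution, a large enough initial batch removes this obstruction, and linear convergence returns. We determine its rate up to a factor $e^{O(d)}$. The rate depends superexponentially on the dimension, because the test compares the whole squared norm of the batch gradient with the variance along a single direction. To fail the test, a batch gradient must be unusually small in all $d$ directions at once.

### 1.1 Literature Review

Linear convergence with growing batches was studied by Friedlander and Schmidt (2012) and by Byrd et al. (2012). Bollapragada et al. (2018a) introduced the inner product and orthogonality tests. They observed that sample versions can be unreliable for small batches, and proposed a moving average of gradients as a safeguard. Their convergence theorems assume exact tests, as do the quasi-Newton extensions of Bollapragada et al. (2018b) and Bollapragada and Wild (2021). The line search analyses of Cartis and Scheinberg (2018) and Paquette and Scheinberg (2020) assume estimates that are accurate with a prescribed probability.

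The closest work is that of Jastrzębski (2026). He shows that, when the noise distributions are mutually absolutely continuous, no terminating test on the current sample can guarantee a relative variance bound below one. That result concerns a single gradient estimate and does not decide whether the resulting iteration converges. He proves linear convergence for a different method, whose batch size is fixed before the batch is drawn. Our upper bound uses a potential of the same form as his, the optimality gap plus a multiple of the current variance.

That an adaptive step can suppress rare large gradients, and so reverse the mean direction, is the idea behind the counterexample to Adam of Reddi et al. (2018). Related effects of reusing a batch are discussed by Zhang et al. (2026) and Nayak et al. (2026). Our examples use this idea, and must also evade a test designed to detect noisy gradients. The quadratic example is built from a symmetric Clifford system (Ferus et al., 1981). Proposition 3.3 uses a rounding argument in the style of Beck and Fiala (1981).

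### 1.2 Contributions

Theorem 3.1 shows that PBQN can diverge almost surely in a small fixed dimension, however large its initial batch. Adding a sample orthogonality test with tolerance at least 3 does not help. In higher dimension, the convex example also withstands the moving average safeguard, or any bounded sequence of scaling matrices chosen before the batches are drawn.

Theorem 4.2 gives upper and lower bounds for the complete algorithm on a broad class of strongly convex problems, for large enough initial batches. The analysis covers the sample test, the enlargement of a rejected batch, the estimated steplength, the line search and the L-BFGS update. The rate is independent of the dimension when $\theta^2d$ is small, and at least exponentially slow in $d$ when $\theta^2d$ is large. We know of no earlier divergence example or convergence rate for this algorithm with its sample estimates.

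## 2. The Progressive Batching Quasi-Newton Method

We minimize $F:\mathbb R^d\to\mathbb R$. In Section 3, $F=\frac1N\sum_{i=1}^NF_i$ and a batch is a uniformly random subset. In Section 4, $F=\mathbb E F_i$ and a batch consists of i.i.d. samples. For a batch $S$ of size $n\ge2$ and a point $x$, let $F_S$ be the batch average, let $g_i=\nabla F_i(x)$, and put

$$
g=\nabla F_S(x),\qquad \widehat\Sigma=\frac1{n-1}\sum_{i\in S}(g_i-g)(g_i-g)^T,\qquad v=\frac{\operatorname{tr}\widehat\Sigma}{n}.
$$

### 2.1 Sample Size Selection

Given a positive definite matrix $H$, the practical inner product quasi-Newton test accepts the batch when $T\le1$, where

$$
T=\frac{(H^2g)^T\widehat\Sigma\,(H^2g)}{\theta^2n\|Hg\|^4}. \tag{2}
$$

We set $T=0$ if $g=0$. If $H$ has condition number at most $K$, then $\|Hg\|^2\le\|g\|\|H^2g\|\le K\|Hg\|^2$. Hence, for $g\ne0$ and $f=H^2g/\|H^2g\|$,

$$
\frac{f^T\widehat\Sigma f}{\theta^2n\|g\|^2}\le T\le K^2\frac{f^T\widehat\Sigma f}{\theta^2n\|g\|^2}. \tag{3}
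$$

### 2.2 The Line Search

The first trial steplength is

$$
\bar\alpha=\frac{\|g\|^2}{\|g\|^2+v}. \tag{4}
$$

It is halved until

$$
F_S(x-\alpha Hg)\le F_S(x)-c_1\alpha\,g^THg, \tag{5}
$$

where $0<c_1\le1/2$. If $g=0$, the step is zero.

### 2.3 The Complete Algorithm

Starting from $x_0$ and a batch size $b_0\ge2$, iteration $k$ proceeds as follows.

1. Draw a fresh batch of size $b_k$ and evaluate (2) at $x_k$ with $H=H_k$.
2. Add fresh samples until the size is $b_{k+1}=\max\{b_k,\lceil b_kT\rceil\}$, capped at $N$ for a finite sum. Call the resulting batch $S$.
3. Find $\alpha_k$ from (4) and (5) on $S$. Set $s_k=-\alpha_kH_k\nabla F_S(x_k)$ and $x_{k+1}=x_k+s_k$.
4. Set $y_k=\nabla F_S(x_{k+1})-\nabla F_S(x_k)$. Store $(s_k,y_k)$ if $y_k^Ts_k>\epsilon\|s_k\|^2$, where $\epsilon>0$ is fixed.

The matrix $H_k$ results from applying BFGS updates with the last $m$ stored pairs to $\gamma I$, where $\gamma=y^Ts/y^Ty$ for the newest pair. If no pair has been stored, $H_k=I$.

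This is Algorithm 1 of Bollapragada et al. (2018b) in its full-overlap form, with variances computed on the whole batch. Their text mentions the moving average safeguard, but their pseudocode omits it. We include it only where stated.

If every $\nabla F_i$ is $L$-Lipschitz, there are constants $\Lambda_1,\Lambda_2>0$ depending only on $L,\epsilon,m$ such that

$$
\Lambda_1I\preceq H_k\preceq\Lambda_2I. \tag{6}
$$

This is standard; compare Berahas et al. (2016). Indeed, $\epsilon/L^2\le\gamma\le1/\epsilon$. One update raises $\|H\|$ to at most $(1+L/\epsilon)^2\|H\|+1/\epsilon$, and raises $\|H^{-1}\|$ by at most $L^2/\epsilon$.

## 3. Divergence on Finite Sums

We first show that (1) does not extend to the algorithm of Section 2.

**Theorem 3.1.** *Fix the parameters $\theta,\epsilon,c_1,m$ and the initial batch size $b=b_0$. Let $r$ be an integer with $5\le r\le b$ and*

$$
\theta^2r>\frac{4b}{b-1}. \tag{7}
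$$

*There are two finite sums, each with $N=2b$ components, on which the batch is never enlarged, $H_k=I$, and the trial step (4) is always accepted. They have the following properties.*

**(a)** *The first is defined on $\mathbb R^r$. Its components are smooth, strictly convex and Lipschitz, with Lipschitz gradients, and $F$ is coercive. From every $x_0$, almost surely,*
$$
\liminf_{k\to\infty}\frac{F(x_k)}k>0.
$$

**(b)** *The second is defined in dimension $2^{r-2}$. Its components are indefinite quadratic forms, and $F(x)=\frac\mu2\|x\|^2$ with $\mu>0$. From every $x_0\ne0$, almost surely,*
$$
\liminf_{k\to\infty}\frac{\log F(x_k)}k>0.
$$
*With the same batches and any constant steplength in $(0,1]$, $\mathbb EF(x_k)$ converges linearly to zero.*

For $\theta=0.9$ we may take $r=5$ whenever $b\ge82$, which gives dimensions five and eight. The last assertion of (b) identifies formula (4) as the cause of the divergence. The proof is given in Appendix A.

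The examples survive several modifications of the algorithm.

**Proposition 3.2.** *Each of the following holds separately.*

1. *Both examples can be chosen so that every batch passes the sample orthogonality test with any tolerance $\nu\ge3$. This test is $\operatorname{tr}(\Pi\widehat\Sigma\Pi)/b\le\nu^2\|g\|^2$, where $\Pi$ projects onto $g^\perp$.*
2. *The divergence in (a) holds for arbitrary symmetric matrices $H_k$ that satisfy (6) and are chosen before the batch is drawn, provided the right side of (7) is multiplied by $(\Lambda_2/\Lambda_1)^2$.*
3. *Suppose that (2) may also be evaluated with $g$ replaced by the average of at most $w$ recent batch gradients. The divergence in (a) holds with $N=2wb$, provided the right side of (7) is multiplied by $w^2$.*

In example (a), every batch gradient is nonzero and passes the test, even at the minimizer. For large $b$ this is achieved once $\theta^2d$ exceeds about 4 and $d\ge5$. It is impossible when $\theta^2d$ is below about 1.

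**Proposition 3.3.** *Let $x^*$ be a stationary point of a differentiable finite sum on $\mathbb R^d$, let $H\succ0$, and let $d<b\le N$. If $\theta^2d<(b-d)/(b-1)$, then some batch of size $b$ has $g=0$ or $T>1$ at $x^*$.*

## 4. Convergence Analysis

The problems in Theorem 3.1 depend on $b_0$. We now fix the problem and allow a sufficiently large initial batch.

**Assumptions 4.1.** *Samples are i.i.d., with $F=\mathbb EF_i$ and $\nabla F=\mathbb E\nabla F_i$. The function $F$ is $\mu$-strongly convex with minimizer $x^*$, and every $\nabla F_i$ is $L$-Lipschitz. For some $\sigma>0$ and $\chi\ge1$, the covariance $\Sigma$ of $\nabla F_i(x^*)$ satisfies*
$$
\sigma^2I\preceq\Sigma\preceq\chi\sigma^2I.
$$

We call the problem *Gaussian* if $\nabla F_i(x)=\nabla F(x)+z_i$ with $z_i\sim\mathcal N(0,\Sigma)$. Write $\Delta_k=F(x_k)-F(x^*)$. Let $K\le\Lambda_2/\Lambda_1$ be a deterministic bound on the condition numbers of the $H_k$.

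**Theorem 4.2.** *Under Assumptions 4.1, there are constants $c,C>0$ depending only on $\mu,L,\chi,m,\epsilon,c_1$, and an integer $b_*$ depending on the problem and all the parameters, such that the following hold for every $x_0$, every $b_0\ge b_*$ and every $k\ge0$. For Gaussian problems one can take $b_*=2$.*

**(a)** *With $q=c\min\{1,c/(\theta^2d)\}^{d/2}$,*
$$
\mathbb E\Delta_k\le C(1-q)^k\Big(\Delta_0+\frac{d\sigma^2}{b_0}\Big).
$$

**(b)** *Let*
$$
p=p(b_0)=\left[\frac{eK^2\chi}{\theta^2}\Big(\frac1d+\frac1{2b_0-2}\Big)\right]^{d/2}. \tag{8}
$$
*If $p\le1/4$, then*
$$
\mathbb P(b_k=b_0)\ge(1-p)^k,\qquad \mathbb E[\Delta_k+\Delta_{k+1}]\ge c(1-p)^k\frac{d\sigma^2}{b_0}.
$$

The proof is given in Appendix B. To compare the two bounds, let $\rho_*=\limsup_k(\mathbb E\Delta_k)^{1/k}$. If $b_0\ge\max\{b_*,d+1\}$ and $\theta^2d\ge66K^2\chi$, then $p\le1/4$ and $q\le1-\rho_*\le p$. After adjusting the constants,

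$$
\Big(\frac{c}{\theta^2d}\Big)^{d/2}\le1-\rho_*\le\Big(\frac{C}{\theta^2d}\Big)^{d/2}. \tag{9}
$$

This holds for each problem in the class. If instead $\theta^2d\le c$, part (a) gives a convergence factor independent of $d$.

For an explicit instance, take $F_i(x)=\frac12\|x-a_i\|^2$ with $a_i\sim\mathcal N(x^*,\sigma^2I)$. Every curvature pair has $y=s$, so $H_k=I$ is the exact inverse Hessian and $K=\chi=1$. With $\theta=0.9$ and $b_0=512$, formula (8) gives $p<10^{-28}$ for $d=50$ and $p<10^{-71}$ for $d=100$. In the latter case, the batch is still at its initial size after $10^{69}$ iterations with probability at least $0.99$.

## 5. Final Remarks

These results do not contradict the theorems of Bollapragada et al. (2018b). They show what is lost in passing from the idealized iteration to the stated algorithm. A uniform convergence guarantee is lost already in dimension eight. Under Assumptions 4.1, with fixed constants and large initial batches, a rate independent of the dimension requires $\theta=O(d^{-1/2})$, and a small enough multiple of $d^{-1/2}$ suffices.

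Several limitations remain. The components in Theorem 3.1 are unbounded below, and we do not claim divergence for nonnegative losses. Proposition 3.3 limits our construction but is not a convergence theorem. In Theorem 4.2, $b_*$ is not explicit outside the Gaussian case, and the lower bound is informative only when $\theta^2d$ is large compared with $K^2\chi$. That theorem counts iterations rather than samples, and it does not include an orthogonality test or a moving average.

## A. Divergence Analysis

Let $\mathbb E_k$ denote expectation conditional on the history before iteration $k$. We use the following consequence of the strong law for martingales. If a real adapted process $X_k$ has uniformly bounded increments and $\mathbb E_k[X_{k+1}-X_k]\ge a$, then $\liminf X_k/k\ge a$ almost surely.

In Sections A.1–A.3, the constants in $O(\cdot)$ depend only on $r$ and $b$.

### A.1 The Common Construction

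Suppose that $\Phi_1,\dots,\Phi_r$ have mutually orthogonal gradients of common norm $\omega(x)$, and that $\|\nabla F(x)\|\le\eta\,\omega(x)$ for a small constant $\eta>0$. Define

$$
F_i=F-\frac12\sum_{l=1}^r\Phi_l+\begin{cases}b\,\Phi_i,&i\le r,\\0,&r<i\le2b.\end{cases} \tag{10}
$$

These $2b$ functions average to $F$. For a batch $S$ of size $b$, let $J=S\cap\{1,\dots,r\}$ and $j=|J|$. Let $\zeta\in\mathbb R^r$ have entries $1/2$ on $J$ and $-1/2$ elsewhere. Then $F_S=F+\sum_l\zeta_l\Phi_l$.

**Lemma A.1.** *Let $H=I$ and let $\eta$ be small enough. At every point with $\omega>0$, every batch of size $b$ has $g\neq0$ and $T<1$, and*

$$
\bar\alpha=\frac{\|g\|^2}{\|g\|^2+j\omega^2}=A(j)+O(\eta),\qquad A(j)=\frac r{r+4j}. \tag{11}
$$

*If also $\|\nabla^2F_S\|\le\min\{\epsilon,1\}$ everywhere, then the trial step is accepted and no pair is stored.*

*Proof.* By orthogonality, $\|g\|$ differs from $\omega\sqrt r/2$ by at most $\eta\omega$. The terms common to all components do not affect the sample covariance, so

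$$
\frac{\widehat\Sigma}b=\frac1{b-1}\Big[b\sum_{l\in J}\nabla\Phi_l\nabla\Phi_l^T-\Big(\sum_{l\in J}\nabla\Phi_l\Big)\Big(\sum_{l\in J}\nabla\Phi_l\Big)^T\Big].
$$

Consequently,

$$
\widehat\Sigma/b\preceq\frac{b}{b-1}\,\omega^2I,\qquad v=j\omega^2. \tag{12}
$$

This gives (11). By (3) and (7), for small $\eta$,

$$
T\le\frac{b}{(b-1)\theta^2(\sqrt r/2-\eta)^2}<1.
$$

The Hessian bound gives $F_S(x-\alpha g)\le F_S(x)-\frac\alpha2\|g\|^2$ for $\alpha\le1$, and $y^Ts\le\epsilon\|s\|^2$. ∎

Let $\ell=(1,\dots,1)^T/\sqrt r$, and write $\zeta=t\ell+\zeta_\perp$ with $t=(j-r/2)/\sqrt r$. The variable $j$ has mean $r/2$ and takes each value in $\{0,\dots,r\}$ with positive probability. Since $A$ is strictly decreasing,

$$
\beta:=-\mathbb E[A(j)t]=\mathbb E\big[(A(r/2)-A(j))\,t\big]>0. \tag{13}
$$

Given $j$, the law of $\zeta_\perp\in\ell^\perp$ is invariant under permutations of the coordinates. Hence, for some $\lambda>0$,

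$$
\mathbb E[\zeta_\perp\mid j]=0,\qquad \mathbb E[A(j)^2\zeta_\perp\zeta_\perp^T]=\lambda(I-\ell\ell^T). \tag{14}
$$

### A.2 Proof of Theorem 3.1(a)

Take $\Phi_l(x)=x^{(l)}$, the $l$th coordinate, and $F(x)=\eta\sqrt{1+\|x\|^2}$. Then $\omega=1$. Each component is $F$ plus a linear function, and $0\prec\nabla^2F\preceq\eta I$.

For small $\eta$, Lemma A.1 applies at every iteration. By (11), (13) and (14),

$$
\mathbb E_k[\bar\alpha g]=-\beta\ell+O(\eta). \tag{15}
$$

Thus $\ell^Tx_k$ has bounded increments with conditional mean at least $\beta/2$, once $\eta$ is small. The claim follows from $F(x_k)\ge\eta\,\ell^Tx_k$. ∎

### A.3 Proof of Theorem 3.1(b)

*The problem.* We need a linear map $z\mapsto M(z)$ from $\mathbb R^r$ to symmetric matrices with $M(z)^2=\|z\|^2I$. For $r=5$, identify $\mathbb R^8$ with pairs of quaternions and $\mathbb R^5$ with $\mathbb R\times\mathbb H$, and set

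$$
M(z_0,z_1)(u_1,u_2)=(z_0u_1+z_1u_2,\ \bar z_1u_1-z_0u_2).
$$

Given such a map on $\mathbb R^r$, the matrices $\begin{pmatrix}z_0I&M(z)\\M(z)&-z_0I\end{pmatrix}$ give one on $\mathbb R^{r+1}$. This yields dimension $2^{r-2}$ for every $r\ge5$. By polarization,

$$
M(z)M(z')+M(z')M(z)=2(z^Tz')I. \tag{16}
$$

Let $e_1,\dots,e_r$ be the standard basis. For a small $\delta>0$, take

$$
\Phi_l(x)=\frac\delta2x^TM(e_l)x,\qquad F(x)=\frac{\eta\delta}2\|x\|^2.
$$

By (16), the gradients of the $\Phi_l$ are orthogonal with common norm $\omega=\delta\|x\|$. Each component Hessian has the form $\delta(\eta I+M(z))$ with $\|z\|>1$, and so is indefinite for $\eta<1$.

The batch Hessian is $\delta(\eta I+M(\zeta))$. For small $\delta$ its norm is at most $\min\{\epsilon,1/2\}$. Lemma A.1 then applies at every iteration, and

$$
x'=x-\delta\alpha(\eta I+M(\zeta))x,\qquad\alpha=\bar\alpha.
$$

Nonzero iterates remain nonzero. If $\alpha\in(0,1]$ were instead constant, then $\mathbb E\zeta=0$ would give

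$$
\mathbb E\|x'\|^2=\big(1-2\alpha\eta\delta+\alpha^2\delta^2(\eta^2+r/4)\big)\|x\|^2.
$$

This is a contraction when $\delta$ is small relative to $\eta$, which proves the last assertion of (b).

*Moments of one step.* We return to $\alpha=\bar\alpha$. The iteration is homogeneous, so assume $\|x\|=1$. Write $x=x_++x_-$ in the $\pm1$ eigenspaces of $M(\ell)$. By (16), $M(\zeta_\perp)$ exchanges these eigenspaces. Put

$$
a=\|x_+\|,\qquad Y=x_+^TM(\zeta_\perp)x_-.
$$

The variable $Y$ is a linear functional of $\zeta_\perp$ with norm at most $a$. Moreover,

$$
\|g\|^2/\delta^2=r/4+\eta^2+2\eta\,t(2a^2-1)+4\eta Y.
$$

Thus, for fixed $x$, (11) shows that $\alpha$ is a function of $j$ plus an error $O(\eta a)$. Combining this with (11), (13) and (14),

$$
\begin{aligned}
\mathbb E[\alpha t]&=-\beta+O(\eta),&\mathbb E[\alpha Y]&=O(\eta a^2),\\
\mathbb E[\alpha^2\|\zeta_\perp\|^2]&=(r-1)\lambda+O(\eta),\qquad&\mathbb E[\alpha^2Y^2]&\le(\lambda+O(\eta))a^2.
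\end{aligned} \tag{17}
$$

*A potential with positive drift.* The bias expands $x_+$, and the noise replenishes $x_+$ when it is small. To capture both effects, define

$$
W(x)=\|x_+\|^2+\delta^{3/2}\|x\|^2.
$$

Write $W=W(x)$, $D=W(x')-W$ and $h=\delta a^2+\delta^2$. We have

$$
x_+'=(1-\delta\alpha(t+\eta))x_+-\delta\alpha M(\zeta_\perp)x_-,\qquad\|x'\|^2=1+O(\delta).
$$

It follows that

$$
D=-2\delta\alpha(t+\eta)a^2-2\delta\alpha Y+\delta^2\alpha^2\|\zeta_\perp\|^2+O(\delta^2a+\delta^{5/2}).
$$

Since $2\delta^2a\le\delta^{3/2}a^2+\delta^{5/2}$, the remainder is $O(\delta^{1/2}h)$. By (17),

$$
\mathbb ED=2\beta\delta a^2+(r-1)\lambda\delta^2+O\big((\eta+\delta^{1/2})h\big). \tag{18}
$$

Next, $D=-2\delta\alpha Y+O(h)=O(\delta a+\delta^2)$. Because $W\ge\max\{2a\delta^{3/4},\delta^{3/2}\}$, we have $(\delta a+\delta^2)/W=O(\delta^{1/4})$. Therefore $D/W=O(\delta^{1/4})$. Using (17) and $a^2\le W$,

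$$
\frac{\mathbb ED^2}W=\frac{4\delta^2\mathbb E[\alpha^2Y^2]}W+O(\delta^{1/4}h)\le4\lambda\delta^2+O\big((\eta+\delta^{1/4})h\big). \tag{19}
$$

Apply $\log(1+X)=X-\frac12X^2(1+O(|X|))$ with $X=D/W$. Equations (18) and (19) give

$$
W\,\mathbb E\log\frac{W(x')}W\ge2\beta\delta a^2+(r-3)\lambda\delta^2-O\big((\eta+\delta^{1/4})h\big).
$$

Since $r\ge5$, the right side is at least $\min\{\beta,\lambda\}h$ for all small $\eta$ and $\delta$. Also $h\ge\delta W$. Hence $\log W(x_k)$ has bounded increments with conditional mean at least $\delta\min\{\beta,\lambda\}$. Since $W(x)\le2\|x\|^2$, geometric divergence follows. ∎

### A.4 Proof of Proposition 3.2

For part 1, (12) gives $\operatorname{tr}(\Pi\widehat\Sigma\Pi)/b\le v\le r\omega^2$. For small $\eta$, this is at most $9\|g\|^2$.

For part 2, use the problem of Section A.2. The strengthened condition (7), together with (3) and (12), gives $T<1$ for small $\eta$. The trial step does not depend on $H_k$, and it is accepted if $\eta\Lambda_2\le1$. By (15),

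$$
\mathbb E_k[\ell^Ts_k]\ge\beta\Lambda_1-O(\eta\Lambda_2),
$$

which is positive for small $\eta$. The increments remain bounded.

For part 3, use the same $F$ and $\Phi_l$, take $2wb$ components, and replace $1/2$ by $1/(2w)$ in (10). The average is still $F$, and (12) is unchanged. The entries of $\zeta$ are now $1-1/(2w)$ and $-1/(2w)$.

An average of at most $w$ such entries has absolute value at least $1/(2w)$. Every averaged gradient therefore has norm at least $\sqrt r/(2w)-\eta$, and all the tests pass for small $\eta$. In (11), $A$ is replaced by

$$
A(j)=\Big(1+\frac{j}{j(1-1/w)+r/(4w^2)}\Big)^{-1}.
$$

This function is strictly decreasing, and $t=(j-\mathbb Ej)/\sqrt r$. Thus $\beta>0$ again, and the argument of Section A.2 applies. ∎

### A.5 Proof of Proposition 3.3

Let $g_i=\nabla F_i(x^*)$. The polytope

$$
\Big\{t\in[0,1]^N:\ \sum_it_ig_i=0,\ \ \sum_it_i=b-d\Big\}
$$

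contains a constant vector, so it has a vertex $t$. This vertex has at most $d+1$ fractional coordinates. If there are any, their sum is a positive integer, and at most $b-d-1$ coordinates equal one. In all cases the support of $t$ has size at most $b$.

Let $S$ be a batch of size $b$ containing the support, and put $a_i=1-t_i$ for $i\in S$. Then

$$
\sum_{i\in S}a_i^2\le\sum_{i\in S}a_i=d,\qquad \sum_{i\in S}a_ig_i=bg.
$$

Suppose $g\ne0$, and set $u_i=g_i^TH^2g/(b\|Hg\|^2)$. Then $\sum_Su_i=\sum_Sa_iu_i=1$. The Cauchy–Schwarz inequality gives $\sum_Su_i^2\ge1/d$. Therefore

$$
\theta^2T=\frac{b\sum_Su_i^2-1}{b-1}\ge\frac{b-d}{d(b-1)}>\theta^2.\qquad∎
$$

## B. Convergence Analysis

Assumptions 4.1 hold throughout. The letters $c,C$ denote positive constants with the dependence stated in Theorem 4.2.

Write $\nabla F_i(x)=\nabla F(x)+z_i+\pi_i(x)$, where $z_i=\nabla F_i(x^*)$. The vector $\pi_i(x)$ has mean zero and norm at most $2L\|x-x^*\|\le(2L/\mu)\|\nabla F(x)\|$. Hence

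$$
V(x):=\mathbb E\|\nabla F_i(x)-\nabla F(x)\|^2\le2\chi d\sigma^2+8(L/\mu)^2\|\nabla F(x)\|^2. \tag{20}
$$

For Gaussian problems $\pi_i=0$, and the last term can be omitted.

### B.1 A Descent Lemma

**Lemma B.1.** *There are constants $c_2,C_2>0$, with $c_2\mu\le1/4$, such that for all sufficiently large $b_k$,*

$$
\mathbb E_k\Delta_{k+1}\le\Delta_k-c_2\|\nabla F(x_k)\|^2+\frac{C_2d\sigma^2}{b_k}.
$$

*The threshold on $b_k$ does not depend on the history. For Gaussian problems, the inequality holds for all $b_k\ge2$.*

*Proof.* We drop the index $k$. Let $S$ be the final batch, of size $n\ge b$, and put $\xi=g-\nabla F(x)$.

*A pathwise inequality.* The gradient of $F_S$ is $L$-Lipschitz, so (5) holds whenever $\alpha\le1/(L\Lambda_2)$. Thus

$$
\tau\bar\alpha\le\alpha\le1,\qquad\tau=\min\{1,1/(2L\Lambda_2)\}. \tag{21}
$$

Let $\mathcal R_i(s)$ be the first-order Taylor remainder of $F_i-F$ at $x$, and let $\mathcal R_S$ be its batch average. For each fixed $s$,

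$$
\mathbb E\mathcal R_i(s)=0,\qquad|\mathcal R_i(s)|\le L\|s\|^2,\qquad\|\nabla\mathcal R_i(s)\|\le2L\|s\|.
$$

For the accepted step $s=-\alpha Hg$, condition (5) and Young's inequality give

$$
\begin{aligned}
F(x+s)-F(x)&\le-c_1\Lambda_1\alpha\|g\|^2+\alpha\Lambda_2\|\xi\|\|g\|+|\mathcal R_S(s)|\\
&\le-\tfrac12c_1\Lambda_1\alpha\|g\|^2+C\|\xi\|^2+|\mathcal R_S(s)|.
\end{aligned}
$$

By (4), $\bar\alpha\|g\|^2\ge\|g\|^2-v\ge\frac12\|\nabla F(x)\|^2-\|\xi\|^2-v$. Set $c_2=c_1\Lambda_1\tau/8$, which satisfies $c_2\mu\le1/4$. Then

$$
F(x+s)-F(x)\le-2c_2\|\nabla F(x)\|^2+C(\|\xi\|^2+v)+|\mathcal R_S(s)|. \tag{22}
$$

*The effect of enlarging the batch.* Let $\varphi_i$ be any centered scalar or vector function of one sample, with second moment $V_\varphi$, and let $\varphi_S$ be its average over $S$. The size $n$ is determined by the first $b$ samples, and the added samples are independent of them. Conditioning on the first $b$ samples and using $n\ge b$ gives

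$$
\mathbb E\|\varphi_S\|^2\le\frac{2V_\varphi}b,\qquad
\mathbb E\frac{\sum_{i\in S}\|\varphi_i\|^2}{n(n-1)}\le\frac{V_\varphi}{b-1}+\frac{V_\varphi}b\le\frac{3V_\varphi}b. \tag{23}
$$

In particular, $\mathbb E[\|\xi\|^2+v]\le5V(x)/b$. For Gaussian problems $\mathcal R_S=0$, and the lemma follows.

*The remainder.* Let $\varrho=2\Lambda_2\|\nabla F(x)\|$. If $\|\xi\|\ge\|\nabla F(x)\|$, then $|\mathcal R_S(s)|\le4L\Lambda_2^2\|\xi\|^2$. Otherwise $\|s\|\le\varrho$.

For $0<\delta<1$, the ball of radius $\varrho$ has a $\delta\varrho$-net with at most $(3/\delta)^d$ points. Apply (23) at each net point, and use the gradient bound on $\mathcal R_i$ between net points. This gives

$$
\mathbb E\sup_{\|s\|\le\varrho}|\mathcal R_S(s)|\le L\varrho^2\Big(2\delta+(3/\delta)^{d/2}\sqrt{2/b}\Big).
$$

Choose $\delta$ small and then $b$ large, so that this bound is at most $\frac12c_2\|\nabla F(x)\|^2$. For large $b$, the last term of (20) also contributes at most $\frac12c_2\|\nabla F(x)\|^2$ to the expectation of (22). The lemma follows. ∎

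### B.2 The Probability of Enlarging the Batch

**Lemma B.2.** *Fix $R>0$, and set*

$$
c_R=\frac{e^{-6R-4\chi}}{2\pi\chi},\qquad q_R=\frac1{24}\min\Big\{1,\frac{c_R}{\theta^2d}\Big\}^{d/2}.
$$

*For all sufficiently large $b$, the following hold for a fresh batch of size $b$, at every $x$ and for every $H\succ0$ with condition number at most $K$:*

1. $\mathbb P(T>1)\le p(b)$.
2. $\mathbb P\big(b\|g\|^2\ge d\sigma^2/256\ \text{ and }\ v\le2048\chi\|g\|^2\big)\ge3/4$.
3. *If $b\|\nabla F(x)\|^2\le Rd\sigma^2$, then $\mathbb P(T\ge2)\ge q_R$.*

*For Gaussian problems, they hold for all $b\ge2$.*

*Proof.* We begin with two estimates for $Z\sim\mathcal N(u,\Sigma/\sigma^2)$. Its density is at most $(2\pi)^{-d/2}$, so for $t>0$,

$$
\mathbb P(\|Z\|^2\le t)\le\frac{(t/2)^{d/2}}{\Gamma(d/2+1)}<\Big(\frac{et}d\Big)^{d/2}. \tag{24}
$$

If $\|u\|^2\le Rd$, then

$$
\mathbb P\big(0<\|Z\|<1/(2\theta)\big)\ge12q_R. \tag{25}
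$$

When $1/(4\theta^2)\ge2(R+\chi)d$, (25) follows from Markov's inequality. Otherwise, the density on the ball of radius $1/(2\theta)$ is at least $(2\pi\chi)^{-d/2}e^{-(3R+2\chi)d}=c_R^{d/2}$. That ball contains an open cube of volume $(\theta^2d)^{-d/2}$, which proves (25).

*Gaussian problems.* The vector $Z=\sqrt b\,g/\sigma$ has the law above, with $u=\sqrt b\,\nabla F(x)/\sigma$. The mean and covariance of a Gaussian sample are independent. Thus the unit vector $f$ in (3) satisfies $f^T\widehat\Sigma f=Q\,f^T\Sigma f$, where $(b-1)Q$ is chi-square with $b-1$ degrees of freedom and is independent of $Z$. Hence

$$
\frac Q{\theta^2\|Z\|^2}\le T\le\frac{K^2\chi Q}{\theta^2\|Z\|^2}. \tag{26}
$$

Put $a=(b-1)/2$. The inequality $(\log\Gamma)'(t)\le\log t$ and the concavity of the logarithm give

$$
\mathbb EQ^{d/2}=\frac{\Gamma(a+d/2)}{a^{d/2}\Gamma(a)}\le\Big(1+\frac d{2b-2}\Big)^{d/2}.
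$$

Part 1 follows from (24) and (26) by conditioning on $Q$.

For part 2, (24) gives $\mathbb P(\|Z\|^2<d/256)<1/8$, and Markov's inequality gives $\mathbb P(bv>8\chi d\sigma^2)\le1/8$.

For part 3, $\mathbb EQ=1$ and $\mathbb EQ^2\le3$, so the Paley–Zygmund inequality gives $\mathbb P(Q\ge1/2)\ge1/12$. Combine this with (25) and (26).

*General problems.* Suppose that one of the assertions fails along a sequence $b\to\infty$, at points $x_b$ and matrices $H_b$. Let $u_b=\sqrt b\,\nabla F(x_b)/\sigma$. After passing to a subsequence, either $u_b\to u$ or $\|u_b\|\to\infty$.

Suppose first that $u_b\to u$. The centered vectors $\pi_i(x_b)$ are uniformly $O(b^{-1/2})$. By the central limit theorem, $\sqrt b\,g/\sigma$ converges in law to $Z\sim\mathcal N(u,\Sigma/\sigma^2)$. By the law of large numbers, $\widehat\Sigma\to\Sigma$ in probability. Equations (3) and (24) give

$$
\limsup\mathbb P(T>1)\le\mathbb P\Big(\|Z\|^2\le\frac{K^2\chi}{\theta^2}\Big)<\Big(\frac{eK^2\chi}{\theta^2d}\Big)^{d/2}=\inf_bp(b).
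$$

The probability in part 2 has lower limit at least $7/8$, because $bv\to\operatorname{tr}\Sigma$. Under the hypothesis of part 3, (3) and (25) give $\liminf\mathbb P(T\ge2)\ge12q_R$. Each assertion therefore holds eventually.

Suppose next that $\|u_b\|\to\infty$. Part 3 is then eventually vacuous. By (20),

$$
\mathbb E\|g-\nabla F(x_b)\|^2=\mathbb Ev=V(x_b)/b=o(\|\nabla F(x_b)\|^2).
$$

Thus $b\|g\|^2\to\infty$ and $v/\|g\|^2\to0$ in probability. Since $T\le K^2v/(\theta^2\|g\|^2)$ by (3), parts 1 and 2 hold eventually. Both cases contradict the choice of the sequence. ∎

### B.3 Proof of Theorem 4.2

Take $R=4C_2/c_2$, and choose $b_*$ so that Lemmas B.1 and B.2 hold for all $b\ge b_*$. The batch size never decreases, so they apply at every iteration.

*Upper bound.* Define

$$
B_k=\frac{C_2d\sigma^2}{b_k},\qquad U_k=\Delta_k+\frac4{q_R}B_k.
$$

If $b_k\|\nabla F(x_k)\|^2>Rd\sigma^2$, then $\frac12c_2\|\nabla F(x_k)\|^2\ge2B_k$, and $B_{k+1}\le B_k$. Otherwise, the batch size at least doubles with probability at least $q_R$, so $\mathbb E_kB_{k+1}\le(1-q_R/2)B_k$. In both cases, Lemma B.1 gives

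$$
\mathbb E_kU_{k+1}\le U_k-\tfrac12c_2\|\nabla F(x_k)\|^2-B_k.
$$

Let $a=c_2\mu\le1/4$ and $\bar q=aq_R$. Strong convexity gives $\|\nabla F(x_k)\|^2\ge2\mu\Delta_k$. Hence $\mathbb E_kU_{k+1}\le(1-\bar q)U_k$, and

$$
\mathbb EB_k\le\frac{q_R}4\mathbb EU_k\le(1-\bar q)^k(\Delta_0+B_0).
$$

Lemma B.1 also gives $\mathbb E\Delta_{k+1}\le(1-2a)\mathbb E\Delta_k+\mathbb EB_k$. Since $\bar q\le a$, induction yields

$$
\mathbb E\Delta_k\le a^{-1}(1-\bar q)^k(\Delta_0+B_0).
$$

For a small enough constant $c$ we have $q\le\bar q$, which proves (a).

*Lower bound.* Part 1 of Lemma B.2, applied at each iteration, gives $\mathbb P(b_k=b_0)\ge(1-p)^k$. Condition on a history with $b_k=b_0$. With probability at least $3/4-p\ge1/2$, the next batch passes the test and the event in part 2 occurs. On that event, (4), (6) and (21) give

$$
\|s_k\|^2\ge\Big(\frac{\tau\Lambda_1}{1+2048\chi}\Big)^2\frac{d\sigma^2}{256\,b_0}.
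$$

Finally, strong convexity gives

$$
\Delta_k+\Delta_{k+1}\ge\frac\mu2\big(\|x_k-x^*\|^2+\|x_{k+1}-x^*\|^2\big)\ge\frac\mu4\|s_k\|^2.
$$

Taking expectations proves (b). ∎
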